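\documentclass[12pt,fleqn,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\bewend}{\hspace*{2mm}\rule{3mm}{3mm}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}.}

\begin{document}
\begin{center}
{\LARGE\sc Characterizations of multinormality by sparse sets of cumulants, with a sharp square-root threshold\\}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small {\bf Abstract.} We determine how many cumulants must vanish to force a distribution with everywhere finite moment generating function to be normal. A suitable set of orders having $(D+o(1))\sqrt N$ elements up to $N$ suffices, where $D=0.398945\ldots$ is the root of an explicit equation. If $D$ is replaced with any smaller constant, no set suffices, however its elements are arranged. In particular, the cumulants of orders $4,16,36,64,\ldots$ characterize multinormality, while those of cubic orders do not, and the orders $mk^2$, $k\in\NN$, do so precisely for $m=1,2,4,6$. These results sharpen the characterizations of Volkmer and of Henze, Jim\'enez-Gamero and Meintanis, which use three out of every four cumulants.}

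\vspace*{0.3cm}
\noindent AMS classification numbers: 62E10, 60E10, 62H15.

\section{Introduction}\label{sec_intro}
Let $X$ be a $d$-variate random vector whose moment generating function (MGF) $M_X(t)=\BE[\exp(t^\top X)]$ is finite on the whole of $\RR^d$, and write $\varphi_X$ for its characteristic function. Building on a univariate theorem of Volkmer \cite{vo:14}, Henze, Jim\'enez-Gamero and Meintanis \cite{hjm:19} showed that $X$ is normal with mean $\mu$ exactly when
\begin{equation}\label{volk}
\varphi_X(t)M_X(t)=\exp\big((1+\ii)t^\top\mu\big),\qquad t\in\RR^d,
\end{equation}
and they turned this identity into tests of fit. Near the origin, the logarithm of the left-hand side is $\sum_{n\ge1}(1+\ii^n)\kappa_n(t^\top X)/n!$, where $\kappa_n$ denotes the $n$th cumulant. So (\ref{volk}) makes three out of every four cumulants vanish and leaves the orders $6,10,14,\ldots$ unchecked. The classical theorem of Marcinkiewicz \cite{ma:39} allows only finitely many unchecked orders. At the other extreme, no finite collection of cumulants, such as skewness and kurtosis, identifies the normal law. How many cumulants does one really have to check?

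Call a set $S$ of integers {\em determining} if each $X$ with everywhere finite MGF and
\[
\kappa_n(t^\top X)=0\qquad\textrm{for all } t\in\RR^d \textrm{ and all } n\in S \textrm{ with } n\ge3
\]
is normal. Writing $S(N)$ for the number of elements of $S$ in $[3,N]$, we prove that
\begin{equation}\label{main}
\min_{S\ \mathrm{determining}}\ \limsup_{N\to\infty}\frac{S(N)}{\sqrt N}\ =\ D\ =\ 0.398945\ldots,
\end{equation}
where $D$ is the positive solution of $\sum_{j\in\ZZ}\exp(-\pi^2D^2j^2/2)=2$. We also decide, for every polynomial with integer coefficients, whether its values form a determining set.

Section \ref{sec_charac} gives the new characterizations and relates them to earlier work. Section \ref{sec_sharp} shows that they are optimal. Corresponding tests are described in Section \ref{sec_test}, and Section \ref{sec_concl} concludes. The two main proofs are collected in Section \ref{sec_app}.

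Normal laws are allowed to be degenerate. The letters $c$ and $C$ denote positive constants that may change from line to line, and $G(x)=\exp(-x^2/2)$. By Poisson summation,
\begin{equation}\label{theta}
\vartheta(l):=\sum_{j\in\ZZ}\exp\Big(-\frac{2\pi^2j^2}{l^2}\Big)=\frac{l}{\sqrt{2\pi}}\sum_{j\in\ZZ}G(jl),\qquad l>0.
\end{equation}
This function has a positive derivative and range $(1,\infty)$. We write $L$ for the solution of $\vartheta(L)=2$. Thus $L=2/D=5.01322\ldots$ and $L^2/4=6.283\ldots$.

\section{Characterizations of multinormality}\label{sec_charac}
Whether $S$ is determining does not depend on $d$. Indeed, $X$ is normal if each $t^\top X$ is normal, and a univariate counterexample becomes a $d$-variate one on appending independent normal coordinates. Consider the following conditions on $S$.
\begin{enumerate}
\item[(S.1)] For any finitely many complex numbers $\zeta_1,\ldots,\zeta_m$ of modulus one, there is a sequence of $n\in S$ tending to infinity along which $\zeta_i^n\to1$ for each $i$.
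\item[(S.2)] $S$ contains even integers $n_1<n_2<\cdots$ whose gaps $l_k=n_{k+1}-n_k$ satisfy $l_{k+1}-l_k=O(1)$ and, for some $c>0$ and all large $k$,
\[
c\ \le\ l_k/\sqrt{n_k}\ \le\ L-n_k^{-1/10}.
\]
\end{enumerate}

\begin{thm}\label{thm_suff}
Each set that satisfies {\rm (S.1)} and {\rm (S.2)} is determining.
\end{thm}

The arithmetic condition (S.1) rules out complex zeros of the MGF. The substance of the theorem is that (S.2) rules out the non-normal laws whose MGF has no zeros.

\begin{cor}\label{cor_sq}
A random vector $X$ with everywhere finite MGF is normal if, and only if, $\kappa_{4k^2}(t^\top X)=0$ for all $k\in\NN$ and $t\in\RR^d$.
\end{cor}
\noindent{\sc Proof}. For $n_k=4k^2$ we have $l_k=8k+4$ and $l_k/\sqrt{n_k}\to4<L$. Condition (S.1) holds by Proposition \ref{prop_weyl}. \bewend

\medskip
Hence, of the whole Taylor series of $\log(\varphi_XM_X)$, only the terms of degrees $4,16,36,\ldots$ are needed in (\ref{volk}).

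\begin{rem}
It is not enough that the MGF be finite near the origin. The sum of a random sign and an independent hyperbolic secant variable has MGF $\cosh t/\cos t$, $|t|<\pi/2$, and its cumulants vanish unless $n\equiv2\pmod4$. This example is known from van Dantzig's problem, see \cite{lu:68}.
\end{rem}

We end this section with a word on earlier work. Ostrovskii \cite{os:62} proved Linnik's conjecture that an entire, zero-free MGF with $\log^+\log^+M_X(t)=o(|t|)$ belongs to a normal law; see \cite{vou:91} for a survey and \cite{ef:21} for a stability version. From him we take the idea of applying the Wiman--Valiron method (see \cite{ha:74}) to $\log M_X$, but we impose no growth condition. The closest predecessor, besides \cite{vo:14} and \cite{hjm:19}, appears to be Fryntov's characterization of the normal law by gaps in its cumulant sequence \cite{fr:88}, the text of which we have not been able to consult. A gap condition in the usual sense restricts the density of the non-zero coefficients, whereas the orders left free by Theorem \ref{thm_suff} may have density one. For bounded variables, the distance between consecutive non-zero cumulants is estimated in \cite{cds:19}. We know of no earlier result that identifies the square-root scale.

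\section{The square-root threshold}\label{sec_sharp}
The converse result requires no regularity of $S$ at all.

\begin{thm}\label{thm_nec}
Let $S$ be a set of even integers $n\ge4$ with
\[
\limsup_{N\to\infty}S(N)/\sqrt N<D.
\]
Then there is a symmetric non-normal law on $\RR$, with a positive density and an everywhere finite MGF, whose cumulants of all orders $n\in S$ vanish.
\end{thm}

By symmetry, the odd cumulants of this law vanish as well.

\begin{cor}\label{cor_main}
Equation {\rm (\ref{main})} holds, and there is a determining set with $S(N)\sim D\sqrt N$.
\end{cor}
\noindent{\sc Proof}. The lower bound is Theorem \ref{thm_nec}, applied to the even elements of $S$. To attain it, let $S$ consist of the cubes and of the numbers $n_k=2\lfloor(L^2k^2/4-k^{1.9})/2\rfloor$ for large $k$. Then $S(N)\sim D\sqrt N$, and the cubes provide (S.1) by Proposition \ref{prop_weyl}. Furthermore $l_k=L^2k/2-1.9k^{0.9}+O(1)$, so that
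\[
l_k/\sqrt{n_k}=L-(1.8/L+o(1))k^{-0.1}.
\]
Since $n_k^{-1/10}=O(k^{-0.2})$, (S.2) holds, and Theorem \ref{thm_suff} applies. \bewend

\begin{cor}\label{cor_poly}
Let $P$ be a non-constant polynomial with integer coefficients and leading coefficient $\alpha>0$. Then $P(\NN)$ is determining if, and only if, $P$ has a root modulo each positive integer and one of the following holds:
\begin{enumerate}\itemsep=0pt
\item[a)] $P$ is linear;
\item[b)] $P$ is quadratic and $\alpha=1$;
\item[c)] $P$ is quadratic, $\alpha\le6$, and all values of $P$ are even.
\end{enumerate}
In particular, $\{mk^2:k\in\NN\}$ is determining exactly for $m\in\{1,2,4,6\}$.
\end{cor}
\noindent{\sc Proof}. Suppose $P$ has no root modulo $m$. The Hermite polynomial $\mathrm{He}_{4m}$ is bounded below. Hence $(2\pi)^{-1/2}G(x)(1+c\,\mathrm{He}_{4m}(x))$ is a density for small $c>0$, with MGF $\e^{t^2/2}(1+ct^{4m})$. Its cumulants of order $n\ge3$ vanish unless $4m$ divides $n$, so $P(\NN)$ is not determining.

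Now let $P$ have a root modulo each positive integer, so that (S.1) holds by Proposition \ref{prop_weyl}. If $P$ is linear, $P(\NN)$ contains all large multiples of $\alpha$, and (S.2) holds with $n_k=2\alpha\lfloor k^2/(2\alpha)\rfloor$ for large $k$. If $P$ has degree at least three, Theorem \ref{thm_nec} applies.

If $P$ is quadratic, then $P(k)$ is even either for each $k$ or for every second $k$. Its even values thus form a quadratic sequence $n_k$ with leading coefficient $\alpha'=\alpha$ or $\alpha'=4\alpha$, respectively. We have $l_k/\sqrt{n_k}\to2\sqrt{\alpha'}$, and there are $(1+o(1))\sqrt{N/\alpha'}$ even values up to $N$. Theorem \ref{thm_suff} applies if $\alpha'<L^2/4$, and Theorem \ref{thm_nec} applies if $\alpha'>L^2/4$. As $6<L^2/4<7$, the result follows. \bewend

\begin{rem}
The law in Theorem \ref{thm_nec} is quasi-infinitely divisible in the sense of \cite{lps:18}. Its signed L\'evy measure is a positive density minus a Gaussian quadrature of that density. The two proofs reach the same constant from the two sides of {\rm (\ref{theta})}. In Theorem \ref{thm_suff}, the central term of the first series has to outweigh all the others. In Theorem \ref{thm_nec}, quadrature nodes at spacing $l$ remove the fraction $1/\vartheta(l)$ of the mass, as the second series shows, and we need this fraction to be less than one half.
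\end{rem}

\section{Corresponding tests and their consistency}\label{sec_test}
Let $X_1,\ldots,X_N$, $N>d$, be i.i.d.\ copies of an absolutely continuous random vector $X$. Standardize them by the sample mean and the symmetric inverse square root of the sample covariance matrix. Let $T_{N,n}$ be the sum of the squares of the $d^n$ joint cumulants of order $n$ of the empirical distribution of these residuals. Thus $T_{N,3}$ is the skewness statistic of \cite{mar:70}. A nonsingular affine map of the data multiplies the residuals by an orthogonal matrix. So $T_{N,n}$ is affine invariant, and its law under normality is free of parameters.

Fix a set $S$ of integers $n\ge3$, positive numbers $\alpha_n$, $n\in S$, with sum $\alpha<1$, and a sequence $r_N\to\infty$. Let $q_{N,n}$ be the $(1-\alpha_n)$-quantile of $T_{N,n}$ under normality. We reject normality if $T_{N,n}>q_{N,n}$ for some $n\in S$ with $n\le r_N$.

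\begin{cor}
This test has level at most $\alpha$. If $S$ is determining, for instance if $S=\{4,16,36,\ldots\}$, it is consistent against each absolutely continuous non-normal law with everywhere finite MGF.
\end{cor}
\noindent{\sc Proof}. The level follows from Bonferroni's inequality. For fixed $n$, the strong law of large numbers shows that $T_{N,n}$ converges almost surely to its population counterpart. Under normality this limit is zero, whence $q_{N,n}\to0$. Under the alternative it is positive for some $n\in S$. \bewend

\medskip
For a set below the threshold (\ref{main}), Theorem \ref{thm_nec} yields an alternative under which each $T_{N,n}$, $n\in S$, tends to zero, just as it does under normality.

\section{Conclusion}\label{sec_concl}
Identity (\ref{volk}) is far from the most economical characterization of its kind. About $0.399\sqrt N$ of the first $N$ cumulants suffice to identify the normal laws among those with everywhere finite MGF, and fewer never do. For polynomial sets of orders the classification is complete. For arbitrary sets above the threshold, arithmetic also matters, and we do not have a description of all determining sets. We make no claim about the finite-sample power of the tests of Section \ref{sec_test}.

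\section{Appendix: Technical proofs}\label{sec_app}
The two theorems are proved in Subsection \ref{sub_proofs}. The four propositions they rely on are proved, independently of the theorems, in Subsection \ref{sub_aux}.

\subsection{Proofs}\label{sub_proofs}
\noindent{\sc Proof} of Theorem \ref{thm_suff}. We may take $d=1$. If $X'$ is an independent copy of $X$, then $X-X'$ inherits the hypotheses. By Cram\'er's theorem \cite{cr:36}, independent summands of a normal variable are normal. We may therefore assume that $X$ is symmetric, so that $M_X$ is an even entire function.

\step{Step 1: Absence of zeros} Suppose $M_X$ has zeros. Let $z_1,\ldots,z_m$ be those of least modulus $R$, listed with multiplicity. Since $M_X(z)/\prod_i(1-z/z_i)$ has an analytic logarithm in a larger disc,
\[
\frac{R^n\kappa_n(X)}{(n-1)!}=-\sum_{i=1}^m(R/z_i)^n+o(1).
\]
By (S.1), this tends to $-m$ along a sequence in $S$, which is impossible.

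Hence $g(z)=\log M_X(z)=\sum_nc_nz^n$ is entire. It is even, has real coefficients, vanishes at $0$ and is nondecreasing on $[0,\infty)$. From $|M_X(z)|\le M_X(\re z)$ we get
\begin{equation}\label{ridge}
\re g(z)\le g(\re z).
\end{equation}
If $g$ is a polynomial, then $X$ is normal by Marcinkiewicz's theorem \cite{ma:39}. We assume that it is not and derive a contradiction.

\step{Step 2: Choice of a circle} Put $\psi(x)=x^{0.99}$. For $\rho>0$ let $N$ be an index that maximizes $|c_n|\rho^n\e^{-\psi(n)}$. Since $g$ is not a polynomial, $N\to\infty$ as $\rho\to\infty$. All estimates below refer to this limit. Let $r=\rho\,\e^{-\psi'(N)}$ and
\[
f(z)=\frac{g(rz)}{\max_{|w|=r}|g(w)|}=\sum_na_nz^n,\qquad F(\theta)=f(\e^{\ii\theta}).
\]
Then $F$ has period $\pi$, $\max|F|=1$, $F(0)\ge0$ and $\sum a_n^2\le1$. The choice of $N$ gives
\[
|a_n|\le\exp\big(\psi(n)-\psi(N)-\psi'(N)(n-N)\big).
\]
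The exponent is at most $-c(n-N)^2N^{-1.01}$ for $n\le2N$, and at most $-c(n-N)N^{-0.01}$ for $n\ge2N$. With $\Delta=N^{0.51}$, it follows that
\begin{equation}\label{tail}
|a_n|\le\exp\big(-c|n-N|/\sqrt N\big)\qquad\textrm{if } |n-N|>\Delta.
\end{equation}
The total contribution of these indices to any of the sums below is smaller than each power of $1/N$. For the other indices we use the Cauchy--Schwarz inequality and obtain
\begin{equation}\label{sums}
\sum_n|a_n|\le CN^{0.255},\qquad \sum_n|n-N|\,|a_n|\le CN^{0.765}.
\end{equation}

\step{Step 3: A Gaussian bound on the circle} With $\theta_0=N^{-0.49}$, we claim that
\begin{align}
|F(\theta)|&=O(N^{-2}), && \theta_0\le|\theta|\le\pi/2,\label{far}\\
|F(\theta)|&\le F(0)\,\e^{-N\theta^2/2}+O(N^{-1/5}), && |\theta|\le\theta_0.\label{near}
\end{align}
To prove (\ref{far}), put $x=1-\theta_0^2/6$. For $|n-N|\le\Delta$ we have $x^n\le\exp(-cN^{0.02})$, so $f(x)=O(N^{-3})$. By (\ref{ridge}), $\re f\le f(x)$ in the strip $|\re z|<x$, which $\zeta=\tan(\pi z/(4x))$ maps conformally onto the unit disc. As $f(0)=0$, the Borel--Carath\'eodory inequality gives $|f(z)|\le2f(x)/(1-|\zeta|)$. Writing $\pi z/(2x)=s+\ii s'$, we have
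\[
1-|\zeta|^2=\frac{2\cos s}{\cos s+\cosh s'}.
\]
For $z=\e^{\ii\theta}$ in the range of (\ref{far}), $0\le\re z\le1-\theta_0^2/3$. Hence $1-|\zeta|\ge c\theta_0^2$, and (\ref{far}) follows.

To prove (\ref{near}), notice that $\e^{-\ii N\theta}F(\theta)$ has derivative $O(N^{0.765})$ by (\ref{sums}). Choose $\theta'$ with $|\theta'-\theta|\le\pi/N$ and $\e^{\ii N(\theta'-\theta)}F(\theta)=|F(\theta)|$. Then (\ref{ridge}) yields
\[
|F(\theta)|\le\re F(\theta')+O(N^{-0.235})\le f(\cos\theta')+O(N^{-0.235}).
\]
For $|n-N|\le\Delta$ we have $\cos^n\theta'=\e^{-N\theta^2/2}+O(N^{-0.47})$. By (\ref{sums}), $f(\cos\theta')=F(0)\e^{-N\theta^2/2}+O(N^{-0.215})$, which proves (\ref{near}).

Since $\max|F|=1$, the two bounds imply $F(0)=1+O(N^{-1/5})$. Moreover, $a_n=\pi^{-1}\int_{-\pi/2}^{\pi/2}F(\theta)\e^{-\ii n\theta}\dd\theta$ for even $n$. Hence (\ref{far}) and $|F|\le1$ give
\begin{equation}\label{lip}
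|a_n-a_{n'}|\le C\,|n-n'|\,N^{-0.98}\qquad\textrm{for even } n,n'.
\end{equation}

\step{Step 4: Summation over a progression} Choose $k$ with $n_k\le N<n_{k+1}$ and put $l=l_k$. This is an even integer of exact order $\sqrt N$. Since $a_n=0$ for odd $n$, orthogonality of the roots of unity gives
\begin{equation}\label{prog}
\frac l2\sum_{n\equiv n_k\ (\mathrm{mod}\ l)}a_n=\sum_{-l/4<j\le l/4}\e^{-2\pi\ii jn_k/l}\,F(2\pi j/l).
\end{equation}
For $|i|\le N^{0.02}$, we have $a_{n_{k+i}}=0$ and, by (S.2), $n_{k+i}=n_k+il+O(i^2)$. Thus $a_{n_k+il}=O(N^{-0.94})$ by (\ref{lip}). The other members of the progression are covered by (\ref{tail}). So the left-hand side of (\ref{prog}) is $O(N^{-0.42})$.

On the right-hand side, $O(N^{0.01})$ terms fall under (\ref{near}), and the rest fall under (\ref{far}). Separating the term $j=0$, we see that the real part is at least
\[
1-\sum_{j\ne0}\exp(-2\pi^2j^2N/l^2)-O(N^{-0.19})=2-\vartheta(l/\sqrt N)-O(N^{-0.19}).
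\]
By (S.2), $l/\sqrt N\le L-N^{-0.1}$. As $\vartheta(L)=2$ and $\vartheta'>0$, the last expression is at least $cN^{-0.1}$. This is the desired contradiction. \bewend

\bigskip
\noindent{\sc Proof} of Theorem \ref{thm_nec}. After adding the powers of $4$, we may assume that $S=\{n_1<n_2<\cdots\}$ is infinite. We shall construct a signed measure $\nu$ on $[1,\infty)$ that satisfies the hypotheses of Proposition \ref{prop_pos} and
\begin{equation}\label{vanish}
\int\lambda^{n_k}\,\nu(\dd\lambda)=0,\qquad k\in\NN.
\end{equation}
That proposition then provides the required law.

We work on the scale $u=2\sqrt n$. Let $\cN$ be the counting measure of the points $b_k=2\sqrt{n_k}$. Since $D=2/L$, there are $0<d_0<d_1<1/L$ with $\cN([0,U])\le d_0U$ for all large $U$.

\step{Step 1: Places where $S$ is thin} Put $\eps(v)=1/\log\log v$. Given a constant $B\ge1$, call a large number $v$ {\em good} if
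\begin{align}
&\frac{\eps(v)}2\int\e^{-\eps(v)|u-v|}\,\cN(\dd u)\le d_1,\label{good1}\\
&\cN([v-r,v+r])\le Br\qquad\textrm{for each } r>0.\label{good2}
\end{align}
On $[\sqrt U,U]$ we have $\eps(U)\le\eps(v)\le(1+o(1))\eps(U)$. By Fubini's theorem, the integral of the left-hand side of (\ref{good1}) over this interval is at most $(d_0+o(1))U$. So (\ref{good1}) fails on a subset of measure at most $(d_0/d_1+o(1))U$.

For $v\le U$ and large $U$, (\ref{good2}) is automatic if $r>U$. The Hardy--Littlewood maximal inequality, applied to the restriction of $\cN$ to $[0,2U]$, shows that (\ref{good2}) fails on a subset of $[0,U]$ of measure at most $CU/B$. We fix $B$ so large that the good points in $[0,U]$ have measure at least $cU$ for all large $U$.

Choose a good point $v_1$ with $\eps(v_1)\le1/2$. Given $v_j$, put $\eps_j=\eps(v_j)$, and let $v_{j+1}\ge v_j+\eps_j^{-3}$ be a good point that exceeds the infimum of all such points by less than one. The good points in $[v_j,v_{j+1}]$ then have measure at most $\eps_j^{-3}+1$. Hence $v_{j+1}\le Cv_j$ and $v_j\le Cj\eps_j^{-3}$. The second bound gives $v_j=O(j^2)$, and then $\eps_j^2/v_j\ge c/(j(\log\log j)^5)$ for large $j$. In summary,
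\begin{equation}\label{vj}
v_{j+1}\le Cv_j,\qquad \eps_{j+1}\sim\eps_j,\qquad \sum_j\eps_j^2/v_j=\infty.
\end{equation}

\step{Step 2: A positive measure and its quadratures} On $[v_1,\infty)$, let $\beta(u)=\eps_j^2$ if $|u-v_j|\le1$ for some $j$, and $\beta(u)=0$ otherwise. Define
\begin{align*}
&\tau(u)=\exp\Big(\int_{v_1}^u\frac{\beta(w)}w\,\dd w\Big),\qquad \lambda(u)=\frac{u^2}{4\tau(u)},\qquad h(u)=\int_{v_1}^u\tau(w)\lambda'(w)\,\dd w,\\
&A(u)=\exp\big(-\eps_j\min(u-v_j,\,v_{j+1}-u)\big),\qquad v_j\le u\le v_{j+1}.
\end{align*}
Since $0\le\beta\le1$, the function $u/\tau(u)$ is nondecreasing. We have $\lambda'=(2-\beta)u/(4\tau)>0$ and $u\le\lambda(u)\le u^2$. By (\ref{vj}), $\tau(u)\to\infty$, and so $h(u)/\lambda(u)\to\infty$. The image $\mu$ of $A\e^{-h}\dd u$ under $\lambda$ therefore has exponential moments of all orders.

Apply Proposition \ref{prop_quad} to $\mu$ and the exponents $n_1,\ldots,n_K$. We write the resulting measure as the image under $\lambda$ of $A\e^{-h}\eta_K$, where $\eta_K$ is a nonnegative measure on $[v_1,\infty)$ consisting of at most $K$ atoms. For $b\ge v_1$, let $G_b(u)$ be the function $\lambda(u)^{b^2/4}A(u)\e^{-h(u)}$, divided by its value at $u=b$. Explicitly,
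\[
G_b(u)=\frac{A(u)}{A(b)}\exp\Big(-\int_b^u\frac{(w^2-b^2)(2-\beta(w))}{4w}\,\dd w\Big).
\]
It follows that $G_b(u)\le\exp(|u-b|-(u-b)^2/8)$, that $G_b\ge\e^{-2}$ on $[b,b+1]$, and that $G_b(b+w)\to G(w)$ locally uniformly as $b\to\infty$. Proposition \ref{prop_quad} a) says that
\[
H_K(b):=\int_{[v_1,\infty)}G_b(u)\,\big(\dd u-\eta_K(\dd u)\big)\ge0.
\]
Consequently, uniformly in $K$,
\begin{align}
&\eta_K([b,b+1])\le C\qquad\textrm{for each } b\ge v_1,\label{bdd}\\
&0\le H_K(b)=\sqrt{2\pi}-(G*\eta_K)(b)+o(1)\qquad\textrm{as } b\to\infty.\label{HK}
\end{align}

\step{Step 3: Location of the atoms} We show that, near a good point, $\eta_K$ has essentially no more atoms than $\cN$.

First, for each $Q\in\NN$ there are $c_Q\in(0,1)$ and $U_Q\ge v_1$, not depending on $K$, with the following property:
\begin{equation}\label{many}
\begin{array}{l}
\textrm{if } b\ge U_Q \textrm{ and } H_K<c_Q \textrm{ on } (b,b+1),\\
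\textrm{then } \eta_K \textrm{ has more than } Q \textrm{ atoms in } (b,b+1).
\end{array}
\end{equation}
Otherwise, by (\ref{bdd}) and (\ref{HK}), suitable translates of the $\eta_K$ would converge vaguely to a measure $\xi$ with $G*\xi=\sqrt{2\pi}$ on $(0,1)$, whose support has at most $Q$ points in $(0,1)$. The first property reads $\int\e^{xu}G(u)\,\xi(\dd u)=\sqrt{2\pi}\,\e^{x^2/2}$ for $0<x<1$. By uniqueness of Laplace transforms, $\xi$ is Lebesgue measure, which contradicts the second property.

Call $b$ a {\em barrier} if $b=0$, or if $b\ge v_1$ and $H_K(b)\ge c_Q$. The set of barriers is closed. It is unbounded by (\ref{HK}), since $\eta_K$ has finite support. By (\ref{bdd}), there is $R=R(Q)$ with
\[
\int_{|u-b|\ge R}G_b(u)\,\big(\dd u+\eta_K(\dd u)\big)<c_Q\qquad\textrm{for all } b\ge v_1 \textrm{ and } K.
\]
At a barrier $b\ge v_1$, the integral defining $H_K(b)$ thus stays positive if any part of $\{|u-b|\ge R\}$ is removed. We apply Proposition \ref{prop_quad} b) with $s=b^2/4$. It shows that $\eta_K$ has at least $\#\{k\le K:b_k>b\}$ atoms to the right of $b-R$, and at least $\#\{k\le K:b_k<b\}$ atoms to the left of $b+R$. The latter is trivially true for $b=0$. As there are at most $K$ atoms in all, any two barriers $b<b'$ satisfy
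\begin{equation}\label{count}
\#\{\textrm{atoms of } \eta_K \textrm{ in } [b+R,b'-R]\}\le\cN([b,b']).
\end{equation}

Now fix $a<a'$ and $\delta>0$, choose $Q>2B(1+(|a|+|a'|)/\delta)$, and put $\ell=1/\eps_j$. We claim that, for all large $j$ and all $K$, each of the intervals $v_j+\ell[a-\delta,a]$ and $v_j+\ell[a',a'+\delta]$ contains a barrier. If not, one of them lies between consecutive barriers $b<b'$, where $b'-b\ge\delta\ell$. By (\ref{many}), the left-hand side of (\ref{count}) is then at least
\[
Q(b'-b-2R-U_Q-1)\ge Q(b'-b)/2.
\]
By (\ref{good2}), the right-hand side is at most $B(b'-b+(|a|+|a'|)\ell)$. This contradicts the choice of $Q$ and proves the claim.

By the claim and (\ref{count}), $\eta_K$ has at most $\cN(v_j+\ell[a-\delta,a'+\delta])$ atoms in $[v_j+a\ell+R,\,v_j+a'\ell-R]$. In view of (\ref{HK}), Proposition \ref{prop_mass} applies to the restriction of $\eta_K$ to this interval, after division by a factor $1+o(1)$. Using (\ref{bdd}) for the two end pieces, we obtain
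\begin{equation}\label{local}
\eta_K\big(v_j+\ell(a,a')\big)\le\frac{pL}2\,\cN\big(v_j+\ell[a-\delta,a'+\delta]\big)+\frac{1-p}2(a'-a)\ell+o(\ell)
\end{equation}
as $j\to\infty$, uniformly in $K$.

\step{Step 4: Definition of $\nu$} Let $\eta$ be a vague limit of a subsequence of $(\eta_K)$, and let $\nu$ be the image of $A\e^{-h}(\dd u-\eta(\dd u))$ under $\lambda$. The measure $\eta$ inherits (\ref{bdd}), (\ref{local}) and the bound $G*\eta\le\sqrt{2\pi}+o(1)$. Since $\e^{t\lambda-h}$ decays at least exponentially in $u$ for each $t$, (\ref{bdd}) shows that $|\nu|$ has all exponential moments. It also shows that the quadrature identities pass to the limit, which gives (\ref{vanish}).

Define rescaled measures by $\eta^{(j)}(E)=\eps_j\,\eta(v_j+E/\eps_j)$, and define $\cN^{(j)}$ likewise. The $\eta^{(j)}$ have bounded mass on unit intervals, and the $\cN^{(j)}$ are locally bounded by (\ref{good2}). So each subsequence has a further subsequence along which both converge vaguely, to $\eta^*$ and $\cN^*$, say.

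Integrating the bound for $G*\eta$ over $v_j+\ell(a,a')$ shows that $\eta^*$ has a density $\varrho\le1$. Letting $j\to\infty$ and then $\delta\to0$ in (\ref{local}) gives $2\eta^*(\dd w)\le pL\,\cN^*(\dd w)+(1-p)\,\dd w$. By (\ref{good1}), $\int\e^{-|w|}\cN^*(\dd w)\le2d_1$. Thus each vague limit of the $\eta^{(j)}$ has a density $\varrho$ with
\begin{equation}\label{half}
0\le\varrho\le1,\qquad \int\e^{-|w|}\varrho(w)\,\dd w\le pLd_1+1-p<1=\frac12\int\e^{-|w|}\,\dd w.
\end{equation}

\step{Step 5: Exponential tilts of $\nu$} For large $t$, choose $j$ with $\tau(v_j)\le t<\tau(v_{j+1})$, and put $\eps=\eps_j$ and $W=\exp(t\lambda-h)$. Then
\[
(\log W)'(u)=\Big(\frac t{\tau(u)}-1\Big)\frac{(2-\beta(u))u}4.
\]
From the definition of $\tau$ and (\ref{vj}) we get
\begin{equation}\label{slopes}
\begin{array}{ll}
|(\log W)'(u)|\le C\eps^2, & v_{j-1}\le u\le v_{j+2},\\
(\log W)'(u)\le-c\eps^2, & u\ge v_{j+1}+1,\\
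(\log W)'(u)\ge c\eps^2u/v_j, & v_1\le u\le v_j-1.
\end{array}
\end{equation}
Cut $[v_1,\infty)$ at $(v_j+v_{j+1})/2$ into a left part $I_j$ and a right part $I_{j+1}$. For $i\in\{j,j+1\}$, substitute $u=v_i+w/\eps_i$. Put $\omega_i(w)=A(u)W(u)/W(v_i)$ if $u\in I_i$, and $\omega_i(w)=0$ otherwise.

If $|u-v_i|\le\eps^{-3}/3$, the definition of $A$ and the first line of (\ref{slopes}) give $\omega_i(w)=\exp(-(1+o(1))|w|)$. The same holds on all of $I_i\cap[v_j,v_{j+1}]$. For the remaining $u\in I_i$, we use $A\le1$ and integrate (\ref{slopes}) to get $\omega_i(w)\le\exp(-c\eps|w|)$, and there $|w|\ge c\eps^{-2}$. Hence, as $t\to\infty$,
\begin{equation}\label{omega}
\omega_i(w)\to\e^{-|w|}\ \textrm{ locally uniformly},\qquad \omega_i(w)\le C\exp\big(-c\sqrt{|w|}\big).
\end{equation}
Put $m=\max(W(v_j),W(v_{j+1}))$. Since $W(v_1)\ge1$, (\ref{slopes}) gives $\log m\ge c\eps^2v_j$. Together with (\ref{omega}) and $\lambda(u)\le u^2$, this shows that $m\to\infty$ and, for large $t$,
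\[
\int\lambda^3\e^{t\lambda}\,|\nu|(\dd\lambda)\le Cv_j^7m\le m^{1.1}.
\]
This is the first condition in (\ref{poscond}).

For the second condition we may assume $y>0$. Write $y\lambda(u)/2=\chi+\Omega\zeta(w)$, where
\[
\chi=\frac{y\lambda(v_i)}2,\qquad \Omega=\frac{y\,v_i}{4\eps_i\tau(v_i)}\ge y,\qquad \zeta(0)=0,\qquad \zeta'(w)=\frac{2-\beta(u)}2\cdot\frac{u/\tau(u)}{v_i/\tau(v_i)}.
\]
Then $0<\zeta'(w)\le1+|w|$, and $\zeta'\to1$ locally uniformly as $t\to\infty$. We have
\begin{align*}
&\int(1-\cos\lambda y)\,\e^{t\lambda}\,\nu(\dd\lambda)=\sum_{i=j}^{j+1}\frac{2W(v_i)}{\eps_i}\,E_i,\\
&E_i=\int\sin^2\big(\chi+\Omega\zeta(w)\big)\,\omega_i(w)\,\big(\dd w-\eta^{(i)}(\dd w)\big).
\end{align*}
It suffices to prove $E_i\ge cq$ for all large $t$ and all $y>0$, where $q=\sin^2\chi+\min(1,\Omega^2)$. If this fails, there is a sequence of triples $(t,y,i)$ with $t\to\infty$ and $\limsup E_i/q\le0$. We may assume that $\eta^{(i)}$ converges vaguely to $\varrho(w)\dd w$, that $\chi$ converges modulo $2\pi$, and that $\Omega$ converges in $[0,\infty]$.

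Suppose first that $\Omega\to\infty$. By (\ref{omega}) and the Riemann--Lebesgue lemma in the variable $\zeta$, the part of $E_i$ that involves $\dd w$ tends to $\frac12\int\e^{-|w|}\dd w=1$. The part that is subtracted is at most $\int\omega_i\,\dd\eta^{(i)}$, which has a limit less than one by (\ref{half}). As $q\le2$, this is a contradiction.

Suppose next that $\Omega$ stays bounded. The functions
\[
q^{-1/2}\sin\big(\chi+\Omega\zeta(w)\big)=\frac{\sin\chi}{\sqrt q}\cos\big(\Omega\zeta(w)\big)+\frac{\cos\chi}{\sqrt q}\sin\big(\Omega\zeta(w)\big)
\]
are bounded by $C(1+w^2)$, and a subsequence converges locally uniformly to some $f$. If $\Omega$ has a positive limit, $f$ is a non-zero sinusoid. If $\Omega\to0$, then $f(w)=f_0+f_1w$, where $f_0=\lim q^{-1/2}\sin\chi$ and $f_1=\lim q^{-1/2}\Omega\cos\chi$, and $f_0=0$ forces $|f_1|=1$. In both cases $f\ne0$ almost everywhere. By (\ref{omega}),
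\[
E_i/q\to\int f^2(w)\,\e^{-|w|}\,(1-\varrho(w))\,\dd w,
\]
which is positive by (\ref{half}). This is again a contradiction. So $\nu$ satisfies (\ref{poscond}), and the theorem follows from (\ref{vanish}) and Proposition \ref{prop_pos}. \bewend

\subsection{Some auxiliary results}\label{sub_aux}
The first fact is well known, see \cite{km:78}.

\begin{prop}\label{prop_weyl}
Let $P$ be a non-constant polynomial with integer coefficients and positive leading coefficient that has a root modulo each positive integer. Then $P(\NN)$ satisfies {\rm (S.1)}.
\end{prop}
\noindent{\sc Proof}. Write $\zeta_i=\exp(2\pi\ii x_i)$. Choose $q\in\NN$ and $y_1,\ldots,y_r$ such that $1,y_1,\ldots,y_r$ are rationally independent and each $x_i$ is an integer combination of $1/q,y_1,\ldots,y_r$. Let $k$ run through a residue class modulo $q$ on which $q$ divides $P(k)$. By Weyl's theorem, the vectors $P(k)(y_1,\ldots,y_r)$ are equidistributed modulo one. So they tend to zero modulo one along a subsequence. \bewend

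\medskip
The next result combines generalized Gaussian quadrature with Laguerre's rule of signs.

\begin{prop}\label{prop_quad}
Let $\mu$ be a measure on $[a,\infty)$, $a>0$, with a positive density and finite moments of all orders, and let $s_1<\cdots<s_K$. There is a nonnegative measure $\xi$ on $[a,\infty)$, consisting of at most $K$ atoms, with the following properties.
\begin{enumerate}
\item[a)] The function $\Psi(s)=\int y^s(\mu-\xi)(\dd y)$ is nonnegative on $\RR$ and vanishes at $s_1,\ldots,s_K$.
\item[b)] Let $s\in\RR$ and $\lambda_0>0$. If $\int_{(\lambda,\infty)}y^s(\mu-\xi)(\dd y)>0$ for each $\lambda\le\lambda_0$, then $\xi$ has at least $\#\{k:s_k>s\}$ atoms in $(\lambda_0,\infty)$. If $\int_{(0,\lambda)}y^s(\mu-\xi)(\dd y)>0$ for each $\lambda\ge\lambda_0$, then $\xi$ has at least $\#\{k:s_k<s\}$ atoms in $(0,\lambda_0)$.
\end{enumerate}
\end{prop}
\noindent{\sc Proof}. For any finitely supported $\xi\ge0$, let $T_+(\lambda)$ and $T_-(\lambda)$ be the first and the second integral in b). By Fubini's theorem,
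\[
\Psi(s\pm x)=x\int_0^\infty\lambda^{\pm x-1}T_\pm(\lambda)\,\dd\lambda,\qquad x>0.
\]
Laguerre's rule (see \cite{ps:76}, Part V) states that the number of zeros of such an integral, counted with multiplicity, is at most the number of sign changes of $T_\pm$. It follows by induction from Rolle's theorem, since multiplying by $\lambda_1^{\mp x}$ and differentiating in $x$ removes a sign change at $\lambda_1$.

Now $T_+$ is nonincreasing between atoms and nonnegative beyond the last atom. So each maximal interval on which $T_+<0$ ends at an atom. Likewise, each maximal interval on which $T_-<0$ begins at an atom. Each such interval accounts for at most two sign changes. Under the respective hypothesis of b), $\Psi$ thus has at most twice as many zeros in $(s,\infty)$ as $\xi$ has atoms in $(\lambda_0,\infty)$, and at most twice as many zeros in $(-\infty,s)$ as $\xi$ has atoms in $(0,\lambda_0)$. If a) holds, each $s_k$ is a multiple zero, and b) follows.

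To obtain a), first restrict $\mu$ to $[a,U]$. The $2K$ functions $y^{s_k}$, $y^{s_k}\log y$ form a Chebyshev system on this interval. For a Chebyshev system of $2K$ continuous functions and a measure with positive density, there is a positive measure with $K$ atoms, all interior, that gives each of the functions the same integral. This is the lower principal representation, see \cite{ks:66}, Chapter II. Call it $\xi_U$.

The corresponding $\Psi$ has multiple zeros at $s_1,\ldots,s_K$. By the count above, with $s\to-\infty$, it has at most $2K$ real zeros, so it does not change sign. It is positive for large $s$, since the last atom is less than $U$. Hence $\int y^s\,\xi_U(\dd y)\le\int y^s\,\mu(\dd y)$ for all $s$. These bounds give tightness and uniform integrability of all powers. Therefore any weak limit point $\xi$ of $\xi_U$ as $U\to\infty$ satisfies a). \bewend

\medskip
The following bound is a weighted form of the convexity argument for the optimality of equally spaced points on a line, cf.\ \cite{ve:78}.

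\begin{prop}\label{prop_mass}
There are absolute constants $p\in(0,1)$ and $C$ with the following property. If a nonnegative measure $\xi$ consists of $J$ atoms in an interval of length $\ell$, and $G*\xi\le\sqrt{2\pi}$ at each atom, then
\[
\xi(\RR)\le\frac12\big(pLJ+(1-p)\ell\big)+C.
\]
\end{prop}
\noindent{\sc Proof}. We first show that, for $0\le P\le2$, $y\ge0$ and $x\ge5$,
\begin{equation}\label{tangent}
P\,G(y)\ge G(x)\big[P+x(x-y)-5x^2(P-1)^2\big].
\end{equation}
Put $z=x(x-y)\le x^2$. The bracket is negative unless $|P-1|\le1/2$ and $z\ge-3/2$, so we assume both. We have $G(y)/G(x)=\e^\zeta$ with $\zeta=z-z^2/(2x^2)$. Here $\zeta\ge-2$, $|\zeta|\ge|z|/2$ and $\zeta\ge z-z^2/50$. Hence $\e^\zeta\ge1+\zeta+\zeta^2/6\ge1+z+z^2/50$, and
\[
P\e^\zeta-P-z\ge(P-1)z+z^2/100\ge-25(P-1)^2.
\]
This implies (\ref{tangent}).

Put $\Theta=\sum_{j\in\ZZ}G(jL)$ and $\gamma=\sum_{j\in\ZZ}(jL)^2G(jL)$. By (\ref{theta}), $\Theta=2\sqrt{2\pi}/L$. As $L>5$, we have $\Theta<1.001$ and $\gamma<0.001$. Let the atoms be $u_1<\cdots<u_J$, with masses $La_k/2$. The hypothesis reads $\sum_ia_iG(u_i-u_k)\le\Theta$ for each $k$. In particular, $a_k\le\Theta$. Write $e_k=a_k-1$, $\Sigma=\sum a_k$ and $V=\sum e_k^2$.

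For $j\ge1$, apply (\ref{tangent}) with $P=a_ka_{k+j}$, $y=u_{k+j}-u_k$ and $x=jL$. Notice that
\[
P\ge a_k+a_{k+j}-1-(e_k^2+e_{k+j}^2)/2,\qquad (P-1)^2\le3(e_k^2+e_{k+j}^2),
\]
and that $\sum_k(u_{k+j}-u_k)\le j\ell$. Summing over $1\le k\le J-j$ gives
\[
\sum_ka_ka_{k+j}G(u_{k+j}-u_k)\ge G(jL)\Big[2\Sigma-J-(jL)^2\Big(\frac\ell L-J+32V\Big)-Cj^3\Big].
\]
Thanks to the last term, this also holds for $j\ge J$, where the sum is empty. We double these inequalities, sum over $j$ and add $\sum a_k^2=2\Sigma-J+V$. With the hypothesis, this yields
\[
\Theta\Sigma\ge\sum_{i,k}a_ia_kG(u_i-u_k)\ge\Theta(2\Sigma-J)-\gamma\Big(\frac\ell L-J\Big)+(1-32\gamma)V-C.
\]
Thus $\Sigma\le pJ+(1-p)\ell/L+C$ with $p=1-\gamma/\Theta$. Since $\xi(\RR)=L\Sigma/2$, we are done. \bewend

\medskip
The last result is proved by the saddle-point method, in the manner of \cite{ha:56}.

\begin{prop}\label{prop_pos}
Let $\nu$ be a signed measure on $[1,\infty)$ such that $|\nu|$ has all exponential moments. Suppose there are $c>0$ and $m=m(t)\to\infty$ such that, for all large $t$ and all $y\in\RR$,
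\begin{equation}\label{poscond}
\int\lambda^3\e^{t\lambda}\,|\nu|(\dd\lambda)\le m^{1.1},\qquad \int(1-\cos\lambda y)\,\e^{t\lambda}\,\nu(\dd\lambda)\ge c\,m\min(1,y^2).
\end{equation}
Then there is a symmetric non-normal law, with a positive density and an everywhere finite MGF, whose cumulant of each even order $n\ge4$ equals $\int\lambda^n\nu(\dd\lambda)$.
\end{prop}
\noindent{\sc Proof}. Put $g(z)=\int(\cosh\lambda z-1)\,\nu(\dd\lambda)$ and $\Gamma(z)=\sigma^2z^2/2+g(z)$, where $\sigma\ge1$. The function $g$ is entire and bounded on vertical strips. Therefore
\[
f(x)=\frac1{2\pi}\int_\RR\exp\big(\Gamma(t+\ii y)-(t+\ii y)x\big)\,\dd y
\]
does not depend on $t\in\RR$. It is real and even, and it decays faster than each exponential. By Fourier inversion, $\int\e^{zx}f(x)\dd x=\e^{\Gamma(z)}$. In particular, $\int f=1$. We show that $f>0$ if $\sigma$ is large.

Since $\int(1-\cos\lambda y)\e^{-t\lambda}|\nu|(\dd\lambda)\le C\min(1,y^2)$ for $t\ge0$, (\ref{poscond}) gives, for large $t$,
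\[
g(t)-\re g(t+\ii y)=\int(1-\cos\lambda y)\cosh(\lambda t)\,\nu(\dd\lambda)\ge c\,m\min(1,y^2).
\]
It follows that $cm\le g''(t)\le m^{1.1}$. We also have $|g'''(t+\ii y)|\le m^{1.1}$. In particular, $\Gamma$ is not a quadratic polynomial, and each $x\ge0$ equals $\Gamma'(t)$ for some $t\ge0$. So it suffices to prove that the real number
\[
I(t)=\int_\RR\exp\big(\Gamma(t+\ii y)-\Gamma(t)-\ii y\Gamma'(t)\big)\,\dd y
\]
is positive for each $t\ge0$.

For $|y|\le m^{-0.4}$, the exponent is $-\Gamma''(t)y^2/2+O(m^{-0.1})$. As $\Gamma''(t)m^{-0.8}\to\infty$, this range contributes at least
\[
\Gamma''(t)^{-1/2}\ge\sigma^{-1}(1+m^{1.1})^{-1/2}
\]
for large $t$. The remaining range contributes at most $\sqrt{2\pi}\,\sigma^{-1}\exp(-cm^{0.2})$ in absolute value. Hence $I(t)>0$ for $t\ge t_0$, where $t_0$ does not depend on $\sigma\ge1$. Finally,
\[
\sigma I(t)=\int_\RR\e^{-y^2/2}\exp\big(g(t+\ii y/\sigma)-g(t)-\ii yg'(t)/\sigma\big)\,\dd y\to\sqrt{2\pi}
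\]
as $\sigma\to\infty$, uniformly in $t\in[0,t_0]$, by dominated convergence. For large $\sigma$, $f$ is thus a positive density with cumulant generating function $\Gamma$. \bewend

\begin{thebibliography}{99}\small\itemsep=0pt
\bibitem{cds:19} Chen, X., De, A. and Servedio, R.A. (2019). Testing noisy linear functions for sparsity. arXiv:1911.00911.
\bibitem{cr:36} Cram\'er, H. (1936). \"Uber eine Eigenschaft der normalen Verteilungsfunktion. {\em Math. Z.} 41, 405--414.
\bibitem{ef:21} Eremenko, A. and Fryntov, A. (2021). Stability in the Marcinkiewicz theorem. arXiv:2106.14078.
\bibitem{fr:88} Fryntov, A.E. (1988). Characterization of the Gaussian distribution by lacunes of the cumulant sequence. {\em Theory Probab. Appl.} 33, 638--644.
\bibitem{ha:56} Hayman, W.K. (1956). A generalisation of Stirling's formula. {\em J. Reine Angew. Math.} 196, 67--95.
\bibitem{ha:74} Hayman, W.K. (1974). The local growth of power series: a survey of the Wiman--Valiron method. {\em Canad. Math. Bull.} 17, 317--358.
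\bibitem{hjm:19} Henze, N., Jim\'enez-Gamero, M.D. and Meintanis, S.G. (2019). Characterizations of multinormality and corresponding tests of fit, including for GARCH models. {\em Econometric Theory} 35, 510--546.
\bibitem{km:78} Kamae, T. and Mend\`es France, M. (1978). Van der Corput's difference theorem. {\em Israel J. Math.} 31, 335--342.
\bibitem{ks:66} Karlin, S. and Studden, W.J. (1966). {\em Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, New York.
\bibitem{lps:18} Lindner, A., Pan, L. and Sato, K. (2018). On quasi-infinitely divisible distributions. {\em Trans. Amer. Math. Soc.} 370, 8483--8520.
\bibitem{lu:68} Lukacs, E. (1968). Contributions to a problem of D. van Dantzig. {\em Theory Probab. Appl.} 13, 116--127.
\bibitem{ma:39} Marcinkiewicz, J. (1939). Sur une propri\'et\'e de la loi de Gauss. {\em Math. Z.} 44, 612--618.
\bibitem{mar:70} Mardia, K.V. (1970). Measures of multivariate skewness and kurtosis with applications. {\em Biometrika} 57, 519--530.
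\bibitem{os:62} Ostrovskii, I.V. (1962). On the application of a law established by Wiman and Valiron to the investigation of characteristic functions of probability laws. {\em Soviet Math. Dokl.} 3, 433--437.
\bibitem{ps:76} P\'olya, G. and Szeg\H{o}, G. (1976). {\em Problems and Theorems in Analysis II}. Springer, Berlin.
\bibitem{ve:78} Ventevogel, W.J. (1978). On the configuration of a one-dimensional system of interacting particles with minimum potential energy per particle. {\em Physica A} 92, 343--361.
\bibitem{vou:91} Vishnyakova, A.M., Ostrovskii, I.V. and Ulanovskii, A.M. (1991). On a conjecture of Yu.V. Linnik. {\em Leningrad Math. J.} 2, 765--773.
\bibitem{vo:14} Volkmer, H. (2014). A characterization of the normal distribution. {\em J. Stat. Theory Appl.} 13, 83--85.
\end{thebibliography}

\end{document}
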